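# Blind Tensor Subspace Detection from Less Than One Tube of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor matched subspace detection tests whether incomplete data lie in a given tensor subspace. We study the blind problem, in which only the dimension \(r\) is given: do the columns of a bounded \(n_1\times n_2\times n_3\) tensor lie in some \(r\)-dimensional tensor subspace, or are they far from every such subspace? For fixed \(r\), we show that \(\tilde O(n_3^{1-1/(2r+2)})\) entries, chosen in advance, suffice under every unitary transform. This is asymptotically less than one tube. The bound does not depend on \(n_1\) or \(n_2\), and it needs no incoherence of the subspace. At separation of order \(1/\log n_3\), the exponent is optimal for almost every orthogonal transform, even among adaptive detectors. For the t-product we prove the adaptive lower bound \(\tilde\Omega(n_3^{1-1/(2r+1)})\). When whole tubes are sampled from a large tensor, \(\Theta(n_3^{1-1/(r+1)})\) tubes are necessary and sufficient.

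**Index Terms:** Blind subspace detection, tubal-rank, elementwise-sampling, tubal-sampling, adaptive sampling, L-product.

## I. INTRODUCTION

Subspace models based on the t-product [3] and the L-product [4] are used for images, video and other multichannel data. Li, Liu and Sun [1], extending [2], ask how many samples reveal whether a signal obeys such a model. Their detector uses \(O(\mu rn_3\log(rn_3))\) entries of one tensor column, where \(\mu\) is the coherence, and it requires the subspace to be known exactly.

An unknown subspace can be learned by completion. The guarantees in [5], [6] assume incoherence and use \(\tilde O(r\max(n_1,n_2)n_3)\) entries. The rank determination method of [7] also starts from a completion. For matrices, in contrast, low rank can be tested from a number of entries that does not depend on the size [8]–[11].

Two obstacles prevent the use of these matrix tests on tensors.

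- The rank condition concerns transformed slices. One entry of such a slice depends on a whole tube, and with \(o(n_3)\) samples the error of its natural estimate is far above its typical size.
- A bounded tensor can have very spiky transformed slices, each supported on different rows and columns. A subtensor with boundedly many tubes may then contain no evidence at all.

In this paper we overcome both obstacles. The table lists the results for fixed \(r\). Logarithmic factors are omitted in the last two rows, and all lower bounds allow adaptive sampling.

| Sample | Transform | Necessary | Sufficient |
|---|---|---|---|
| tube | Fourier, cosine, Hadamard | \(n_3^{1-1/(r+1)}\) | \(n_3^{1-1/(r+1)}\) |
| entry | almost every orthogonal | \(n_3^{1-1/(2r+2)}\) | \(n_3^{1-1/(2r+2)}\) |
| entry | Fourier, cosine, Hadamard | \(n_3^{1-1/(2r+1)}\) | \(n_3^{1-1/(2r+2)}\) |

We know of no earlier guarantee for blind detection from entries that is sublinear in \(n_3\) or independent of \(n_1,n_2\). Two limitations remain. We do not close the gap in the last row, and the lower bounds in the last two rows are proved for separation at most \(c/\log n_3\).

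Several ingredients come from earlier work. Length-squared and volume sampling are from [11], [12], and rectangles of many shapes were used in [9], [10]. Unbiased polynomial estimators of spectral moments appear in [13], [14]. The lower bounds use moment matching as in [15] and interpolation as in [18]. Lemma 6 is a Gaussian form of the decision tree bounds of [16], [17], with a martingale proof in the style of [19]. The main new step is Lemma 4, which shows that some shape of rectangle always exposes the evidence at locations the detector can find.

Section II fixes the notation. Section III states the problem and proves the main theorems. Section IV treats error probabilities and noise, and Section V proves the lower bounds for entries.

## II. NOTATIONS AND PRELIMINARIES

We write \(n=n_3\) and \(s=r+1\), and assume \(r\ge1\) and \(n_1,n_2\ge s\). The positive constants \(c,C,C_0,\dots\) depend only on \(r\). The tubes of \(\mathcal A\in\mathbb R^{n_1\times n_2\times n}\) are the vectors \(\mathcal A(i,j,:)\), and its columns are the slices \(\mathcal A(:,j,:)\).

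**Definition 1** (L-product [4]). For a unitary \(n\times n\) matrix \(L\), the transformed slices of \(\mathcal A\) are
\[
X_k(i,j)=\sum_t L_{kt}\,\mathcal A(i,j,t),\qquad k\in[n].
\]
The L-product multiplies corresponding transformed slices. The L-rank of \(\mathcal A\) is \(\max_k\operatorname{rank}X_k\). The normalized discrete Fourier transform (DFT) gives the tubal-rank and, up to scaling, the t-product.

The columns of \(\mathcal A\) lie in an \(r\)-dimensional tensor subspace exactly when its L-rank is at most \(r\).

**Definition 2** (Residual energy). Let
\[
e_k=\frac{\|X_k\|_F^2}{n_1n_2},\qquad \tau_k=\frac1{n_1n_2}\sum_{l>r}\sigma_l(X_k)^2,\qquad \operatorname{res}(\mathcal A)=\frac1n\sum_k\tau_k .
\]
By the Eckart–Young theorem, \(\operatorname{res}(\mathcal A)\) is the energy per entry outside the best \(r\)-dimensional tensor subspace.

**Definition 3** (Flat and mixing transforms). \(L\) is *\(K\)-flat* if \(|L_{kt}|\le K/\sqrt n\) for all \(k,t\). A real \(K\)-flat \(L\) is *\(K\)-mixing* if
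\[
\Big|\sum_k L_{kt_1}\cdots L_{kt_d}\Big|\le K^dn^{(1-d)/2} \tag{1}
\]
whenever \(d\le4s\) is even and some value occurs exactly once among \(t_1,\dots,t_d\).

The Fourier, cosine and Hadamard transforms are \(\sqrt2\)-flat. A Haar orthogonal matrix is \(C\sqrt{\log n}\)-mixing with probability \(1-o(1)\). Indeed, given the other columns in (1), the column occurring once is uniform on the unit sphere of their orthogonal complement. Spherical concentration and a union bound then give both flatness and (1).

**Definition 4** (Parity law). For \(\lambda\in[-1,1]\), the law \(\pi_\lambda\) gives \(\beta\in\{0,1\}^s\) the probability \(2^{-s}\big(1+\lambda\prod_l(2\beta_l-1)\big)\). Any \(s-1\) coordinates are independent fair bits. The all-ones vector has probability \(2^{-s}(1+\lambda)\).

**Slots:** Let \(V\) consist of \(s\) row slots, denoted by \(a\), and \(s\) column slots, denoted by \(b\). A point \(z\in[n_1]^s\times[n_2]^s\) assigns an index \(z_v\) to each slot \(v\). We write \(X[z]\) for the \(s\times s\) matrix \((X(z_a,z_b))_{a,b}\). Expectations over \(z\) are uniform. For numbers \((q_v)_{v\in V}\) and \(S\subseteq V\), we write \(q_S=\prod_{v\in S}q_v\).

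## III. PROBLEM STATEMENT AND MAIN THEOREMS

### A. Problem Statement

Let \(0<\epsilon\le1\), and assume only that \(\|\mathcal A\|_\infty\le1\). Then
\[
\sum_k|X_k(i,j)|^2\le n\ \text{ for all } i,j,\qquad \sum_ke_k\le n. \tag{2}
\]
The hypotheses are
\[
H_0:\ \operatorname{res}(\mathcal A)=0,\qquad H_1:\ \operatorname{res}(\mathcal A)\ge\epsilon .
\]
A *detector* is a randomized procedure that knows \(L,r,\epsilon\) and the dimensions, and answers correctly with probability at least \(2/3\) on every such tensor. It chooses the positions of its samples. It is *nonadaptive* if these do not depend on the values read.

**Tubal-sampling:** a sample is a tube \(\mathcal A(i,j,:)\).

**Elementwise-sampling:** a sample is an entry \(\mathcal A(i,j,t)\).

In the upper bounds we obtain error probability at most \(1/10\) and bound the expected number of samples. Stopping at ten times that bound and answering \(H_0\) gives a detector with a fixed budget.

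### B. Main Theorem under Tubal-sampling

**Theorem 1.** *For every unitary \(L\), there is a detector that reads at most \(C\epsilon^{-2s}n^{1-1/s}\) tubes and never errs under \(H_0\).*

*Conversely, let \(L\) be real and \(K\)-flat, or the DFT with \(K=1\). If \(n\ge C\), \(n_1,n_2\ge\sqrt n\) and \(\epsilon\le c/K^2\), then every detector reads at least \(cn^{1-1/s}\) tubes.*

*Proof:* We use two lemmas. All lemmas are proved in the Appendix.

**Lemma 1.** *For every \(k\), \(\ \mathbb E_z|\det X_k[z]|^2\ge s!\,\tau_k^s\).*

**Lemma 2.** *Under either type of sampling, the following hold after dividing \(\epsilon\) by at most 4.*

1. *A lower bound for \(N\times N\times n\) tensors holds for all \(n_1,n_2\ge N\).*
2. *A lower bound for all real \(\sqrt2\)-flat transforms of order \(\lfloor (n-1)/2\rfloor\) holds for the DFT of order \(n\ge3\).*

*Upper bound.* Let \(m=n^{1-1/s}\). Read a Poisson\((m)\) number of uniform tubes. Give the tube \((i,j)\) the label \(k\) with probability \(|X_k(i,j)|^2/n\), and no label with the remaining probability. This is possible by (2).

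The label counts are independent Poisson variables with means \(\mu_k=me_k/n\). The positions labeled \(k\) are independent, with density \(|X_k|^2/e_k\) relative to the uniform law. For each label \(k\) occurring at least \(s\) times, read the \(s\times s\) subtensor spanned by its first \(s\) positions. Answer \(H_1\) if the corresponding minor of \(X_k\) is nonzero.

Let \(\omega_k\) be the probability that this minor is nonzero. By Cauchy–Schwarz,
\[
|\det X_k[z]|^2\le s!\sum_{\varphi}\prod_a|X_k(z_a,z_{\varphi(a)})|^2, \tag{3}
\]
where \(\varphi\) runs over the bijections from row slots to column slots. Averaging (3) on the event \(\det X_k[z]\ne0\) gives \(\mathbb E|\det X_k[z]|^2\le s!^2e_k^s\omega_k\). Hence \(\omega_k\ge(\tau_k/e_k)^s/s!\) by Lemma 1.

The set \(\mathcal K=\{k:\tau_k\ge\epsilon e_k/2>0\}\) satisfies \(\sum_{\mathcal K}e_k\ge\sum_{\mathcal K}\tau_k\ge\epsilon n/2\). Its labels trigger \(H_1\) independently, with probabilities summing to at least
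\[
c\epsilon^s\sum_{k\in\mathcal K}\min(1,\mu_k)^s\ge c\epsilon^s\min\Big(1,\frac{(\epsilon m/2)^s}{n^{s-1}}\Big)=c\,2^{-s}\epsilon^{2s}.
\]
So \(C\epsilon^{-2s}\) repetitions suffice. Each reads at most \(sm\) tubes on average.

*Lower bound.* By Lemma 2, we may take \(L\) real and \(n_1=n_2=N\), where \(N\) is the largest multiple of \(s\) with \(2N^2\le n\).

Assign the \(N^2\) positions, by a uniform bijection, to the members of \(N^2/s\) groups of size \(s\). Reserve one shared label for each group and one private label for each member, all distinct in \([n]\). Each group independently draws \(\beta\sim\pi_\lambda\). Its \(l\)th member takes the shared label if \(\beta_l=1\), and its private label otherwise. A position with label \(k\) carries the tube \(\sqrt n\,L(k,:)/K\), whose entries are bounded by 1.

For \(\lambda=-1\), no label occurs more than \(r\) times, so \(H_0\) holds. For \(\lambda=1\), with probability \(1-o(1)\) at least \(2^{-s}N^2/s\) labels occur \(s\) times in distinct rows and columns. Each has \(\tau_k=n/(K^2N^2)\), so \(\operatorname{res}(\mathcal A)\ge c/K^2\).

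Whatever new position is queried, it reveals a uniformly random unseen member, chosen independently of the bits. Unless all members of some group are seen, the observations have the same law for \(\lambda=\pm1\). After \(m\) queries the total variation distance is therefore at most \((N^2/s)(m/N^2)^s\). A detector needs this to be at least \(1/3-o(1)\), which gives \(m\ge cn^{1-1/s}\). ∎

### C. Main Theorem under Elementwise-sampling

Put \(\Lambda=2\epsilon^{-1}\log_2(2n)\). We write \(x\lessapprox y\) for \(x\le\Lambda^Cy\).

**Theorem 2.** *For every unitary \(L\) and all \(n_1,n_2\), there is a detector that reads at most*
\[
\Lambda^{C}\,n^{1-1/(2r+2)}
\]
*entries. It is nonadaptive whenever \(n\ge\Lambda^C\).*

*Proof:* The detector has parameters \(p\in(0,1]\) and \(B\), fixed below, and works in rounds. A round has a *shape* \(q=(q_v)_{v\in V}\), consisting of powers of two in \([1,(10n^2)^s]\). It also has a *scale*
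\[
\theta\in\{\min(p,2^{-i}):0\le i\le\lceil\log_2n\rceil\}.
\]
There are \(\lessapprox1\) pairs \((q,\theta)\). A round has three steps.

*1) Lines.* For each slot \(v\), draw \(q_v\) uniform row or column indices with replacement. Call them *lines*, and regard repeated draws as different lines. A *transversal* \(w\) selects one line in each slot, and \(z(w)\) is the resulting point. For lines \(x\) in slot \(a\) and \(y\) in slot \(b\), put
\[
Y_k(x,y)=\sqrt{\theta/(q_aq_b)}\;X_k(x,y).
\]
By (2),
\[
\sum_k\|Y_k\|_F^2\le s^2\theta n. \tag{4}
\]
A *pass* reads each entry of each such tube independently with probability \(p/(q_aq_b)\). It reads \(s^2pn\) entries on average, whatever the shape.

*2) Screening.* Use some passes to form estimates \(\tilde Y_k(x,y)\). The screening is *accurate* if all errors are at most \(1/10\). A line is *active at \(k\)* if it contains an entry with \(|\tilde Y_k|\ge1/3\). The index \(k\) is *kept* if at most \(B\) lines are active at \(k\).

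*3) Statistics.* For every transversal \(w^*\), called an *anchor*, let
\[
f_{w^*}=\sum_{k\text{ kept}}\ \sum_w|\det Y_k[w]|^2 . \tag{5}
\]
The inner sum is over transversals \(w\) such that each line of \(w\) belongs to \(w^*\) or is active at \(k\), and all entries of \(\tilde Y_k[w]\) have modulus at most 2. Estimate every \(f_{w^*}\) from fresh passes.

Under \(H_0\), all the sums (5) vanish. The next two lemmas control their estimation error and their size under \(H_1\).

**Lemma 3.** *Let \(f\) be a known real polynomial of degree at most \(2s\). Each coordinate \(u_e\) of an unknown real vector \(u\) is read independently with probability \(p_e\), with independent \(\mathcal N(0,\sigma_e^2)\) noise of known variance, possibly zero. If \(u_e^2,\sigma_e^2\le\nu p_e\) for all \(e\), then \(f(u)\) has an unbiased estimator with variance at most*
\[
C\sum_{j=1}^{2s}\nu^j\|\nabla^jf(u)\|_F^2 .
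\]

**Lemma 4.** *There is \(C_1\) such that the following holds with \(B=\Lambda^{C_1}\), for every \(p\in(0,1]\). Under \(H_1\), for some pair \((q,\theta)\), with probability at least \(\Lambda^{-C_1}\) over the lines, every accurate screening yields an anchor with*
\[
f_{w^*}\ge\Lambda^{-C_1}n\theta p^{s-1}.
\]

Fix the lines, and let \(u\) collect the scaled entries \(\sqrt{\theta/(q_aq_b)}\,\mathcal A(x,y,t)\). A pass satisfies the assumption of Lemma 3 with \(\nu=\theta/p\le1\).

Weighting each sample by the inverse of its probability gives an unbiased estimate of \(Y_k(x,y)\) with variance at most \(\nu\), because the rows of \(L\) are unit vectors. There are polynomially many triples \((k,x,y)\) in \(n\). Medians of means over \(O(\log(n\Lambda))\) passes therefore make the screening accurate, except with probability below any prescribed power of \(1/\Lambda\).

Condition on an accurate screening. The \(k\)th term of (5) is a sum of at most \((B+1)^{2s}\) squared determinants whose entries have modulus at most 3. Its derivatives of orders \(2,\dots,2s\) have norm \(\lessapprox1\), and its gradient has norm \(\lessapprox\|Y_k\|_F\). Different \(k\) involve different coordinates of \(Y\), and \(u\mapsto Y\) is an isometric embedding. So Lemma 3 and (4) give
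\[
\operatorname{Var}\lessapprox\nu\theta n+\nu^2n\le2\nu^2n .
\]
Medians over \(O(\log(n\Lambda))\) passes thus estimate all \(f_{w^*}\), with the same kind of failure probability, to within
\[
\eta=\Lambda^{C_2}\sqrt n\,\theta/p . \tag{6}
\]
Here \(C_2\) does not depend on \(p\).

Run \(\lceil5\Lambda^{C_1}\rceil\) rounds for each pair \((q,\theta)\). Answer \(H_1\) if some estimate exceeds the value \(\eta\) of its round. We may arrange that all screenings and estimates succeed with probability at least \(0.99\), and then there is no false alarm.

Under \(H_1\), with probability at least \(0.99\) some round has the lines described in Lemma 4. In that round,
\[
\max_{w^*} f_{w^*}/\eta\ge\Lambda^{-C_1-C_2}\sqrt n\,p^s .
\]
Take \(p=\Lambda^{C_3}n^{-1/(2s)}\), with \(C_3\) large enough that this ratio exceeds 2. The detector is nonadaptive and reads \(\lessapprox pn\) entries on average.

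If this choice gives \(p>1\), then \(n\lessapprox1\), and the detector of Theorem 1 reads \(\lessapprox1\) entries. ∎

## IV. HYPOTHESIS TESTING

Let \(P_{FA}\) and \(P_D\) denote the probabilities of false alarm and detection, and let \(0<\delta<1/2\).

### A. Hypothesis Testing under Tubal-sampling

The statistic is the largest modulus of an examined minor, and the threshold is zero. With \(O(\log(1/\delta))\) repetitions of the detector of Theorem 1, we have \(P_{FA}=0\) and \(P_D\ge1-\delta\).

### B. Hypothesis Testing under Elementwise-sampling

The test of Theorem 2 is
\[
\max_{\text{rounds}}\ \max_{w^*}\ \frac{\hat f_{w^*}}{\eta}\ \underset{H_0}{\overset{H_1}{\gtrless}}\ 1,
\]
where \(\hat f_{w^*}\) is the estimate of (5). A majority vote over \(O(\log(1/\delta))\) repetitions gives \(P_{FA}\le\delta\) and \(P_D\ge1-\delta\).

The same holds for \(n\ge\Lambda^C\) when each reading has independent Gaussian noise of known variance at most 1. After scaling, the noise satisfies \(\sigma_e^2\le\nu p_e\). The screening variance is then at most \(2\nu\), and Lemmas 3 and 4 apply unchanged.

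## V. LOWER BOUNDS UNDER GENERAL TRANSFORMS

A lower bound needs some condition on \(L\). If \(L=I\), Lemma 1 shows that under \(H_1\) a random \(s\times s\) minor of a random slice is nonzero with probability at least \(\epsilon^s/s!\). So \(C\epsilon^{-s}\) entries suffice in that case.

**Theorem 3.** *Let \(n\ge C\) and \(\epsilon\le c/\log n\). Consider any detector, possibly adaptive, that reads at most \(m\) noiseless entries.*

*(a) If \(L\) is real and \(K\)-flat, or is the DFT with \(K=1\), then \(m\ge(K\log n)^{-C}n^{1-1/(2r+1)}\).*

*(b) If \(L\) is \(K\)-mixing, then \(m\ge(K\log n)^{-C}n^{1-1/(2r+2)}\).*

Together with Theorem 2, part (b) determines the complexity as \(n^{1-1/(2r+2)+o(1)}\) for all but a vanishing fraction of orthogonal transforms. This holds for all \(n_1,n_2>r\) and \(n^{-o(1)}\le\epsilon\le c/\log n\).

*Proof:* By Lemma 2, take \(L\) real and \(n_1=n_2=s\). We use tensors with diagonal frontal slices, viewed as sequences \(y=(y_t)_{t\in[n]}\) in \(\mathbb R^s\). We allow each query to reveal a whole vector \(y_t\). We may assume \(1\le m\le cn/(K^2\log^4n)\). Two more lemmas are needed.

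**Lemma 5.** *There are disjoint sets \(\mathcal K_0,\dots,\mathcal K_s\subset[n]\) of size \(\lfloor n/(s+1)\rfloor\) such that, with \(\sigma^2=c/\log n\),*
\[
\sum_{k\in\mathcal K_l}(L\xi)_k^2\ge2\sigma^2\|\xi\|_2^2\quad\text{for all \(m\)-sparse \(\xi\) and \(l\in[s]\).} \tag{7}
\]
*If \(L\) is \(K\)-mixing, the sets can be chosen so that (1) also holds for the sum over \(\mathcal K_0\), with an extra factor \(C\sqrt{\log n}\).*

**Lemma 6.** *Let \(F(x)\) be the probability that a procedure making \(m\) adaptive queries answers \(H_1\) on \(x+\sigma G\), where \(G\) is standard Gaussian and \(\sigma\le1\). Let \(\gamma_1,\dots,\gamma_j\) be nonzero multi-indices of total degree at most \(4s\), and let \(\partial_t^\gamma\) differentiate in \(x_t\in\mathbb R^s\). Let \(A\) be an array on \(j\)-tuples of distinct indices. Suppose that any at most \(m\) entries of \(A\) obtained by varying one argument have Euclidean norm at most \(\kappa\). Then, for every \(x\),*
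\[
\Big|\sum A(t_1,\dots,t_j)\,\partial_{t_1}^{\gamma_1}\cdots\partial_{t_j}^{\gamma_j}F(x)\Big|\le(\sigma^{-1}\log n)^C\,\kappa\,m^{(j-1)/2}.
\]

*The two distributions.* For \(k\in\mathcal K_0\), let \(Z_k\in\{0,\pm1\}^s\) be independent vectors, each obtained from a sample of \(\pi_\lambda\) by attaching independent fair signs. With independent standard Gaussians \(g_k\), put
\[
x_t=\sum_{k\in\mathcal K_0}L_{kt}Z_k,\qquad y_t(l)=x_t(l)+\sum_{k\in\mathcal K_l}L_{kt}g_k .
\]
Every entry of \(y\) is subgaussian with variance proxy 1. Hence \(\mathcal A=y/(2\sqrt{\log n})\) is bounded by 1 with probability \(1-o(1)\). On the exceptional event we stop the detector after \(m\) queries.

Transformed slices outside \(\mathcal K_0\) have rank at most one. For \(\lambda=-1\), each \(Z_k\) has a zero coordinate, so \(H_0\) holds. For \(\lambda=1\), with probability \(1-o(1)\) at least \(cn\) of the \(Z_k\) have no zero coordinate, so \(\operatorname{res}(\mathcal A)\ge c/\log n\).

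*Extracting white noise.* Let \(\Sigma_T\) be the covariance of \(y-x\) on a set \(T\) of at most \(m\) indices. By (7), \(\Sigma_T\succeq2\sigma^2I\). The laws \(\mathcal N(0,\Sigma_T-\sigma^2I)\) are consistent under marginalization.

Given query access to \(x+\sigma G\), we can therefore add to each new answer a vector drawn from the appropriate one of these laws, conditioned on the vectors already added. Fix \(x\) and the detector's coins. On the set of answers leading to a given query sequence \(T\), the simulated answers have the density of \(\mathcal N(x_T,\Sigma_T)\), exactly as in the original experiment.

So there is an \(F\) as in Lemma 6 for which \(h(\lambda)=\mathbb E_\lambda F(x)\) satisfies
\[
h(1)-h(-1)\ge1/4. \tag{8}
\]

*Cumulant expansion.* The law of \(Z_k\) is \(\mu_\lambda=\mu_0+\lambda\Delta\), where the Laplace transforms are
\[
\hat\mu_0(\zeta)=\prod_{l}\frac{\cosh\zeta_l+1}2,\qquad \hat\Delta(\zeta)=\prod_{l}\frac{\cosh\zeta_l-1}2 .
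\]
Let \(P_\lambda\) be the Taylor polynomial of \(\hat\Delta/\hat\mu_\lambda\) of degree below \(4s\). Its coefficients are bounded by \(C\), and its monomials have even degree at least \(2s\).

Since \(\hat\mu_\lambda P_\lambda\) and \(\hat\Delta\) agree below degree \(4s\), we have \(\int\phi\,d\Delta=\int P_\lambda(\partial)\phi\,d\mu_\lambda\) for every polynomial \(\phi\) of degree below \(4s\). For smooth \(\phi\), Taylor's theorem bounds the difference of the two sides by \(C\sup\|\nabla^{4s}\phi\|\).

The derivative \(h'(\lambda)\) is a sum over \(k\in\mathcal K_0\), in whose \(k\)th term \(Z_k\) is integrated against \(\Delta\). Write \(D_{kl}=\sum_tL_{kt}\,\partial/\partial x_t(l)\). Applying the preceding identity to each term gives
\[
|h'(\lambda)|\le C\max\Big\|\sum_{k\in\mathcal K_0}D_{kl_1}\cdots D_{kl_d}F\Big\|_\infty+Cn\max\|D_{kl_1}\cdots D_{kl_{4s}}F\|_\infty . \tag{9}
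\]
The maxima run over the free indices, and \(d\) is even with \(2s\le d<4s\).

*Bounding the derivatives.* Put \(p=m/n\), and suppress factors \((K\log n)^C\). Expand the operators in (9), and group the terms by the pattern of equalities among the indices \(t_i\). There are at most \(C\) groups, and each has the form in Lemma 6, with \(j\) the number of distinct indices. We can always take \(\kappa=\sqrt m\max|A|\).

In the second term of (9), the coefficients are at most \(n^{-2s}\). That term is therefore at most \(np^{2s}\).

In the first term, the coefficients are \(\sum_{k\in\mathcal K_0}L_{kt_1}\cdots L_{kt_d}\), of size at most \(n^{1-d/2}\). If \(j<d\), Lemma 6 gives
\[
n^{1-d/2}m^{(d-1)/2}=\sqrt{np^{d-1}} .
\]
If \(j=d\), Parseval's identity in any one argument gives \(\kappa\le n^{1-d/2}\), and the same bound follows. Thus
\[
|h'(\lambda)|\le(K\log n)^C\big(\sqrt{np^{2s-1}}+np^{2s}\big).
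\]
Together with (8), this proves (a).

For (b), a group in which some index occurs exactly once has coefficients at most \(n^{(1-d)/2}\), by Lemma 5. It contributes at most \(\sqrt{np^d}\). Every other group has \(j\le d/2\), and contributes at most \(n^{1-d/2}m^{d/4}\le p\), because \(d\ge4\). Thus
\[
|h'(\lambda)|\le(K\log n)^C\big(\sqrt{np^{2s}}+p+np^{2s}\big),
\]
and (8) proves (b). ∎

## APPENDIX: PROOF OF LEMMAS

Besides standard inequalities, we use two published results.

**Lemma 7** (Egerváry; see [20, Ch. 17]). *For a nonnegative \(s\times s\) matrix \((M_{ab})\), there are \(x_a,y_b\ge0\) with \(x_a+y_b\ge M_{ab}\) and \(\sum_a x_a+\sum_b y_b=\max_\varphi\sum_aM_{a\varphi(a)}\).*

**Lemma 8** ([21, Theorem 12.31]). *Draw \(k_1,\dots,k_M\) independently and uniformly from \([n]\). If \(L\) is \(K\)-flat and \(M\ge CK^2m\log^4n\), then with probability at least \(1-n^{-\log^3n}\), every \(m\)-sparse \(\xi\) satisfies \(\frac nM\sum_i|(L\xi)_{k_i}|^2\ge\frac12\|\xi\|_2^2\).*

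**Proof of Lemma 1:** Put \(\lambda_l=\sigma_l(X_k)^2/(n_1n_2)\). By Cauchy–Binet, the expectation equals \(s!\sum\lambda_{l_1}\cdots\lambda_{l_s}\), summed over ordered tuples of distinct indices. After at most \(r\) indices are removed, the remaining \(\lambda_l\) sum to at least \(\tau_k\). Summing over one index at a time proves the claim. ∎

**Proof of Lemma 2:** For the first part, repeat each row \(\lfloor n_1/N\rfloor\) times and each column \(\lfloor n_2/N\rfloor\) times, and pad with zeros. This preserves ranks and multiplies each \(\tau_k\) by at least \(1/4\).

For the second part, let \(n'=\lfloor(n-1)/2\rfloor\). The matrix with entries \(2n^{-1/2}\sin(2\pi kt/n)\), for \(k,t\in[n']\), is orthogonal and \(\sqrt2\)-flat. Extend each tube of length \(n'\) to an odd function on \(\mathbb Z_n\). The DFT slices at \(\pm k\) equal \(\mp\mathrm i\) times the \(k\)th sine slice, and the others vanish. So the rank is preserved, and the residual energy is multiplied by \(2n'/n\ge1/2\).

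In both cases, a query to the new tensor needs at most one query to the old one. ∎

**Proof of Lemma 3:** Let \(\delta_e\) indicate that \(u_e\) is read, and let \(o_e=u_e+\sigma_eG_e\) be the reading. For a univariate polynomial \(\phi\), define
\[
T_e\phi=\phi(0)+\frac{\delta_e}{p_e}\Big(\mathbb E_{G'}\phi(o_e+\mathrm i\sigma_eG')-\phi(0)\Big),
\]
where \(G'\) is standard Gaussian. This is linear in \(\phi\), computable from the data, and satisfies \(T_e1=1\). Our estimator is \(\hat f=(\bigotimes_eT_e)f\).

For \(d\ge1\), with \(\mathrm{He}_d\) the Hermite polynomial,
\[
T_e(\cdot-u_e)^d=(-u_e)^d\Big(1-\frac{\delta_e}{p_e}\Big)+\frac{\delta_e}{p_e}\sigma_e^d\,\mathrm{He}_d(G_e).
\]
This has mean zero and second moment at most \((u_e^{2d}+d!\,\sigma_e^{2d})/p_e\le(1+d!)\nu^d\).

Expand \(f\) in its Taylor series at \(u\). The constant term contributes \(f(u)\), and all other terms have mean zero. Terms involving different sets of variables are orthogonal, and at most \(C\) terms involve a given set. The squared Taylor coefficients of degree \(j\) sum to at most \(\|\nabla^jf(u)\|_F^2\). The variance bound follows. ∎

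**Proof of Lemma 4:** None of the implied constants below depends on \(p\) or \(B\).

*Step 1: an energy level.* Split the indices into the class \(\{e_k\le1\}\), for which we set \(\rho=1\), and the classes \(\{\rho/2<e_k\le\rho\}\) for \(\rho=2,4,\dots\). By (2), the class of level \(\rho\) has at most \(2n/\rho\) members. Some class \(\mathcal K\) has \(\sum_{\mathcal K}\tau_k\gtrapprox n\). Lemma 1 and Hölder's inequality give
\[
\sum_{k\in\mathcal K}\mathbb E_z|\det X_k[z]|^2\gtrapprox n\rho^{s-1}. \tag{10}
\]
Choose \(\theta=\min(p,1/\rho)\), so that \(p\le\theta\rho\le1\).

*Step 2: potentials.* For \(k\in\mathcal K\), define
\[
\alpha_k(i)=1+\frac{\mathbb E_j|X_k(i,j)|^2}\rho,\qquad \alpha'_k(j)=1+\frac{\mathbb E_i|X_k(i,j)|^2}\rho,
\]
and \(W_k(i,j)=|X_k(i,j)|^2/\rho+\alpha_k(i)\alpha'_k(j)\). Then \(\mathbb EW_k\le5\) and \(W_k\le5n^2\).

For each pair \((k,z)\), apply Lemma 7 to the entries \(\log\big(W_k/(\alpha_k\alpha_k')\big)\) indexed by \(z\). Multiply the exponentials of the resulting numbers by \(\alpha_k(z_a)\) and \(\alpha_k'(z_b)\), and round up to powers of two. We obtain numbers \(1\le u_v\le(10n^2)^s\) with
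\[
\alpha_k(z_a)\le u_a,\qquad \alpha_k'(z_b)\le u_b,\qquad |X_k(z_a,z_b)|^2\le\rho u_au_b, \tag{11}
\]
and with \(u_V\le4^s\operatorname{per}W_k[z]\), where per denotes the permanent.

Discard the pairs with \(|\det X_k[z]|^2<\gamma\rho^su_V\). Since \(\mathbb E_zu_V\le C\), they contribute at most \(C\gamma n\rho^{s-1}\) to (10). So for some \(\gamma\gtrapprox1\), at least half of the sum in (10) remains.

For a remaining pair, (3) gives a bijection along which the ratios \(|X_k(z_a,z_b)|^2/(\rho u_au_b)\) have product \(\gtrapprox1\). Each ratio is at most 1 by (11), so each is \(\gtrapprox1\).

Let \(h_{ab}=h_{ba}\) be the least power of two that is at least \(\max(1,\theta|X_k(z_a,z_b)|^2)\). The vector \((u,h)\) takes \(\lessapprox1\) values. Fix the value whose set \(\mathcal W\) of remaining pairs contributes most to (10). For this value,
\[
h_{ab}\le u_au_b,\quad\text{and every slot \(v\) has an opposite slot \(v'\) with } h_{vv'}\gtrapprox\theta\rho\,u_vu_{v'} . \tag{12}
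\]
Moreover, the function
\[
g(z)=\frac1{n\rho^{s-1}}\sum_{k:(k,z)\in\mathcal W}|\det X_k[z]|^2
\]
satisfies \(\mathbb Eg\gtrapprox1\).

*Step 3: marginals.* For \(S\subseteq V\), let \(g_S\) be the conditional expectation of \(g\) given \((z_v)_{v\in S}\). With \(C_0=2s!^2\), we claim that
\[
g_S\le C_0u_S,\qquad\text{and in particular }\mathbb Eg\le C_0. \tag{13}
\]
To see this, fix \(k\) and coordinates on \(S\) that extend to a pair in \(\mathcal W\). The factors of each product in (3) are conditionally independent. By (11), each has conditional mean at most \(\rho\) times the product of \(u_v\) over those of its two slots that lie in \(S\). Summing over the bijections and the at most \(2n/\rho\) indices \(k\) gives (13).

For any \(\gamma'>0\), the set \(\{g_S<\gamma'\}\) contributes at most \(\gamma'\) to \(\mathbb Eg\). Remove these sets for a sufficiently small \(\gamma'\gtrapprox1\), and divide the range of each \(g_S\) dyadically. This yields a set \(\mathcal E\) and numbers \(d_S\) such that
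\[
\mathbb E[g1_{\mathcal E}]\gtrapprox1,\qquad d_S\le g_S<2d_S\ \text{ on }\mathcal E\text{ for all }S. \tag{14}
\]

*Step 4: a minimal shape.* Consider the shapes \(q\le u\) that satisfy
\[
q_aq_b\ge h_{ab}\ \text{ for all }a,b,\qquad C_0q_S\ge d_S\ \text{ for all }S. \tag{15}
\]
The shape \(u\) is one of them, by (12)–(14). Choose a coordinatewise minimal one. From (12), (15) and \(q_{v'}\le u_{v'}\), we get
\[
q_v\gtrapprox\theta\rho\,u_v\quad\text{for all }v. \tag{16}
\]

Call \(S\) *tight* if \(C_0q_S<2d_S\). Let \(U\) be the set of slots that have \(q_v=1\) or belong to a tight set. If \(v\notin U\), halving \(q_v\) must violate the first condition in (15). So \(q_vq_{v'}=h_{vv'}\ge2\) for some opposite slot \(v'\).

Consequently, whenever \((k,z(w))\in\mathcal W\), the following holds.

> (∗) All entries of \(Y_k[w]\) have modulus at most 1. For each \(v\notin U\), the line \(w_v\) contains an entry of \(Y_k[w]\) of modulus above \(1/\sqrt2\).

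Screening will thus find the relevant lines outside \(U\). The anchor will supply those in \(U\).

*Step 5: the sample contains enough evidence.* Condition on \(z(w)=z\) for one transversal \(w\), where \((k,z)\in\mathcal W\). By (11), (15) and (16),
\[
\mathbb E\big[\|Y_k\|_F^2\ \big|\ z(w)=z\big]\le\sum_{a,b}\Big(1+\frac{\theta\rho u_a}{q_a}+\frac{\theta\rho u_b}{q_b}+\theta\rho\Big)\le \frac{B_0}2
\]
for some \(B_0\lessapprox1\).

Call \((k,w)\) *good* if \((k,z(w))\in\mathcal W\), \(z(w)\in\mathcal E\) and \(\|Y_k\|_F^2\le B_0\). Put
\[
R=\frac1{q_V\,n\rho^{s-1}}\sum_{(k,w)\text{ good}}|\det X_k[z(w)]|^2 .
\]
Markov's inequality and (14) give \(\mathbb ER\ge\frac12\mathbb E[g1_{\mathcal E}]\gtrapprox1\).

Also \(R\le q_V^{-1}\sum_w(g1_{\mathcal E})(z(w))\). At most a fraction \(1/q_S\) of the pairs of transversals agree on exactly the slots in \(S\). Hence (13)–(15) give
\[
\mathbb ER^2\le\sum_S\frac{\mathbb E[g1_{\mathcal E}\,g_S]}{q_S}\le\sum_S\frac{2d_SC_0}{q_S}\le C .
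\]
By the Paley–Zygmund inequality, \(R\gtrapprox1\) with probability \(\gtrapprox1\).

*Step 6: the anchor.* Let \(S\) be tight. The expected number of choices of one line in each slot of \(S\) with \(g_S\ge d_S\) is at most \(q_SC_0/d_S<2\). By Markov's inequality, with probability still \(\gtrapprox1\), we have \(R\gtrapprox1\) and all these numbers are \(\lessapprox1\).

On this event, good pairs use only \(\lessapprox1\) lines in each slot of \(U\). So one choice of lines on \(U\) carries a share \(\gtrapprox1\) of \(R\). Extend this choice arbitrarily to an anchor \(w^*\).

Take any accurate screening and any good pair \((k,w)\) with \(w\) equal to \(w^*\) on \(U\). An active line contains an entry with \(|Y_k|>1/5\), so at most \(50B_0\) lines are active at \(k\). Thus \(k\) is kept once \(B\ge50B_0\). By (∗), the lines of \(w\) outside \(U\) are active, and the entries of \(\tilde Y_k[w]\) have modulus at most 2. So \((k,w)\) occurs in (5).

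Finally, \(|\det Y_k[w]|^2=\theta^s|\det X_k[z(w)]|^2/q_V\). Therefore
\[
f_{w^*}\gtrapprox n\rho^{s-1}\theta^s\ge n\theta p^{s-1}.\qquad∎
\]

**Proof of Lemma 5:** Let \(M=\lfloor n/(s+1)\rfloor\). Among \(M\) independent uniform draws, with probability \(1-o(1)\) no value occurs more than \(\log n\) times. Enlarge the set of drawn values at random to a uniform \(M\)-set. By Lemma 8, this set satisfies (7) with probability \(1-o(1)\).

Now choose \(s+1\) disjoint uniform \(M\)-sets. A union bound gives (7) for all \(l\). Each sum in (1), restricted to \(\mathcal K_0\), has mean \(M/n\) times the full sum, and its terms are bounded by \(K^dn^{-d/2}\). Hoeffding's inequality for sampling without replacement, with a union bound over the tuples, gives the last claim. ∎

**Proof of Lemma 6:** Fix the coins, and assume that the procedure makes exactly \(m\) distinct queries \(T_1,\dots,T_m\). Let \(\Phi_i\) be the Hermite polynomial with multi-index \(\gamma_i\). Differentiating the Gaussian density expresses the sum in the lemma as
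\[
\sigma^{-\sum_i|\gamma_i|}\ \mathbb E\Big[1_{\{\text{answer }H_1\}}\sum A(t_1,\dots,t_j)\prod_i\Phi_i(G_{t_i})\Big].
\]
Given the answers, the unqueried \(G_t\) are independent standard Gaussians. So we may drop every term that contains an unqueried index. Split the rest into \(j!\) sums according to the order in which their indices are queried. By symmetry, it suffices to treat the increasing order.

Extend \(A\) by zero to tuples with repetitions. Put \(S_0(u;\cdot)=A(\cdot)\) and
\[
S_i(u;t_{i+1},\dots,t_j)=\sum_{v\le u}S_{i-1}(v-1;T_v,t_{i+1},\dots,t_j)\,\Phi_i(G_{T_v}).
\]
The sum to be bounded is \(S_j(m)\). Since \(G_{T_v}\) is standard Gaussian and independent of the past, each \(S_i\) is a martingale in \(u\).

Let \(\ell=\log n\), and let \(M_i\) be the largest \(L^\ell\) norm of \(S_i\) over all values of its arguments. Burkholder's inequality bounds the \(L^\ell\) norm of a martingale by \(\ell\) times that of its square function.

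For \(i=1\), the square function is at most \(\kappa\max_t|\Phi_1(G_t)|\). For \(i\ge2\), use Minkowski's inequality and independence, and bound the value at \(T_v\) by the maximum over its \(n\) possible values. A maximum of \(n\) variables costs a factor \(n^{1/\ell}=e\) in \(L^\ell\). Hence
\[
M_1\le e\ell\,\kappa\,\|\Phi_1\|_\ell,\qquad M_i\le e\ell\sqrt m\,\|\Phi_i\|_\ell\,M_{i-1}.
\]
Since \(\|\Phi_i\|_\ell\le C\ell^{2s}\), we obtain \(\mathbb E|S_j(m)|\le M_j\le(\log n)^C\kappa\,m^{(j-1)/2}\). ∎
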